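# Hidden Diversity for Resilient Consensus in Sparse Networks of Known Topology: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity protects a network because an exploit for one type of node does not work on the others. Consensus protocols built on this idea have assumed that every node knows the true types of its neighbors, even the compromised ones. We remove this assumption. Each of $n$ nodes privately picks one of $k$ types uniformly at random, and an attacker who sees all choices takes over the nodes of any $f$ types. For synchronous undirected networks whose topology is known to the nodes, we show that the critical value of $k/f$ is $2+\sqrt2$.

If $k/f$ exceeds this value by a fixed margin, consensus can be achieved with failure probability at most $1/n$ on every network whose vertex connectivity is at least a constant times $f+\log n/\log(k/f)$. Connectivity of this order is necessary for that guarantee on every non-complete network. Below the critical value, there are networks of linear connectivity on which every deterministic protocol fails with probability at least $1/2$. In particular, at logarithmic connectivity four hidden types withstand the loss of an entire type, while three in general do not. For independently placed Byzantine faults, the corresponding critical rate is $1-1/\sqrt2$. Our protocol takes at most $n^2$ rounds but uses exponentially long messages. We also prove that knowledge of the topology cannot be dropped.

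## 1. Introduction

Cooperating agents often have to agree on a common value by exchanging messages with their neighbors, although some agents may have been taken over by an attacker. The classical remedy is redundancy in the communication graph. Tolerating $t$ arbitrarily placed Byzantine nodes requires vertex connectivity $2t+1$ (Dolev, 1982), and local filtering rules need the stronger property of graph robustness (LeBlanc et al., 2013). A network that must survive the loss of a constant fraction of its nodes therefore needs a quadratic number of links.

Ghawash and Abbas (2019) asked whether diversity of nodes can take the place of these links. They represented node types by colors and confined the attacker to one color. To handle the loss of a whole color, they introduced *mono-chromatic robustness*, which requires a 3-robust graph and at least five well-placed colors. Their protocol filters values by the color of the sender, and so does the estimator of Mitra et al. (2020). Both need the true color of every neighbor. However, a compromised node can lie about the software it runs, and a node that randomizes its own configuration may not wish to announce the result. Does diversity still make a sparse network behave like a dense one when no node knows the type of any other?

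In this paper, we show that it does, and we determine how much diversity is needed. We consider deterministic protocols on fixed, undirected, synchronous networks whose topology is known to the nodes. Each node picks one of $k$ colors uniformly at random, and the attacker then selects $f$ colors. Our main contributions are:

- We show that if $k/f$ exceeds $2+\sqrt2$ by a fixed margin, then every $\kappa$-connected network achieves resilient consensus with failure probability at most $n(f/k)^{c\kappa-2f}$. Here $c>0$ depends only on the margin. No robustness is assumed, and the protocol never uses a color. It relays messages along all paths, so its messages are exponentially long.

- We obtain the analogous result for random faults. If nodes are Byzantine independently with a fixed probability $p<1-1/\sqrt2\approx0.293$, then connectivity $O(\log n)$ suffices on every graph.

- We prove that both thresholds are sharp, even against adversaries who must send the same message to all neighbors. For failure probability $1/n$, the connectivity we require is optimal up to a constant factor on every non-complete graph. We also show that no such theorem holds if nodes know only their own part of the topology.

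Earlier work on diversity concentrated on choosing a good assignment of types (Newell et al., 2013; Mitra et al., 2020). Random Byzantine faults have been studied on particular or purpose-built topologies (Dwork et al., 1988; Pelc, 1992; Blough and Pelc, 1993; Bhandari and Vaidya, 2007). For arbitrary graphs, tight conditions are known when a family of possible fault sets is *given* (Kumar et al., 2002; Tseng and Vaidya, 2012). Our task is to construct a suitable family that contains almost every random set.

The closest result for arbitrary graphs concerns random *crashes*. Censor-Hillel et al. (2014, 2017) proved that a $\kappa$-connected graph stays connected with high probability when each node is kept with probability $q$, provided $\kappa q^2$ is at least a large multiple of $\log n$. Christoph et al. (2026) gave a simpler proof for $\kappa q^2/\log n\to\infty$. To our knowledge, no earlier result gives consensus at a constant rate of random Byzantine node faults from logarithmic connectivity alone.

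Section 2 describes the model. Section 3 states the structural results, and Section 4 presents the protocol and the main theorem. Section 5 constructs networks that show its limits, and Section 6 concludes. All theorems are proved in the appendices.

## 2. Network Model and Problem Formulation

The network is an undirected graph $G=(V,E)$ with $n$ nodes. We write $N(v)$ for the neighbors of $v$, and $N[U]$ for a set $U$ together with all its neighbors. A *cut* is a set $X\subset V$ such that $G-X$ has at least two components. For an integer $\kappa\ge1$, the graph is *$\kappa$-connected* if $n>\kappa$ and every cut has at least $\kappa$ nodes. A *$p$-random* set contains each node independently with probability $p$. Throughout,
$$p^*=1-\frac1{\sqrt2}=\frac1{2+\sqrt2}.$$

**Node types.** Each node independently draws one of $k$ colors uniformly at random. It knows its own color and no other.

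**Normal nodes.** Node $i$ has a state $x_i(t)\in\mathbb R$. In each synchronous round, a normal node broadcasts one message to its neighbors and then updates its state, following a deterministic protocol. Receivers know which neighbor sent each message. Nodes know $G$, their own position in it, and the parameters of the model. Memory and message length are not restricted, and no cryptography is used.

**Adversarial nodes.** These are controlled by an attacker who knows the graph, the protocol, all colors and all states.

**Threat models and scopes.** A *malicious* node sends an arbitrary message, but the same one to all its neighbors. A *Byzantine* node may send different messages to different neighbors. Our positive results hold against Byzantine nodes, and our negative results need only malicious ones. We consider two scopes.

- In the *$f$-color model*, where $1\le f<k$, the attacker sees the coloring, selects $f$ colors, and corrupts any set of nodes having those colors. In this model we put $p=f/k$.
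- In the *$p$-random model*, where $0<p<1$, the attacker corrupts any subset of a $p$-random set of vulnerable nodes. Normal nodes have no information about this set.

### 2.1 Objective: Resilient Consensus

Resilient consensus consists of two requirements.

1. *Agreement:* the states of all normal nodes converge to a common value.
2. *Safety:* these states always lie between the smallest and the largest initial state of a normal node.

A protocol *fails* on a coloring, or on a vulnerable set, if some initial states and some attack within the scope violate one of these requirements. Its *failure probability* is the probability of drawing such a coloring or set. On every other draw, the protocol is correct for all inputs and all attacks.

## 3. Hidden Diversity and Network Structure

A node that receives conflicting reports must decide which nodes to disbelieve. If colors are visible, it only needs to consider unions of $f$ color classes. If colors are hidden, it needs a list of candidate fault sets that is fixed before the colors are drawn.

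**Definition 1** (*Decodable family*). A family $\mathcal P$ of subsets of $V$, closed under taking subsets, is *decodable* if

- (i) every member has fewer than $n/3$ nodes, and
- (ii) $G-(A_1\cup A_2)$ is connected for all $A_1,A_2\in\mathcal P$.

Condition (ii) is the usual connectivity condition for general adversaries (Kumar et al., 2002).

**Theorem 3.1.** *For every $p_0\in(0,p^*)$ there is $c>0$ with the following property. For every $\kappa$-connected graph on $n$ nodes and every $p\in(0,p_0]$, there is a decodable family $\mathcal P$ such that a $p$-random set $F$ satisfies*
$$\Pr\big[F\cup B\in\mathcal P\text{ for all }B\subseteq V\text{ with }|B|\le c\kappa\big]\ \ge\ 1-np^{c\kappa}.$$

The sampling theorems for crashes show that the union of two *independent* random sets is rarely a cut. Condition (ii) concerns *every* pair of members, because the attacker chooses whom to blame after seeing the true fault set. We meet this requirement by checking candidate sets against tests that do not depend on the faults.

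**Definition 2** (*Test*). A *test* $T$ is a collection of pairwise disjoint subsets of $V$, each with one or two nodes. We write $|T|$ for the number of its members, and $\operatorname{hit}(T,X)$ for the number of members that intersect $X$.

**Definition 3** (*Light cut*). A cut $X$ of a $\kappa$-connected graph is *light* if every node has at least $\kappa/3$ neighbors outside $X$.

**Theorem 3.2.** *For every $\varepsilon\in(0,1/3]$ there is $C>0$ with the following property. If $G$ is $\kappa$-connected, $L\ge1$ and $\kappa L\ge C\ln n$, then there is a random test $\mathbf T$ such that every light cut $X$ satisfies*
$$\mathbb E\Big[e^{\varepsilon L|\mathbf T|}\,\mathbf 1\big\{|\mathbf T|\ge\kappa/4,\ \operatorname{hit}(\mathbf T,X)\ge(1-\varepsilon)|\mathbf T|\big\}\Big]\ \ge\ \frac1{4n}.\tag{1}$$

The proofs of Theorems 3.1 and 3.2 are given in Appendix A. The two are linked as follows. If $F_1\cup F_2$ is a light cut, then by (1) it hits nearly all members of many large tests. For each such test, one of $F_1,F_2$ hits nearly half of the members or more. A $p$-random set hits each member with probability at most $2p-p^2$, which is less than $1/2$ exactly when $p<p^*$.

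### 3.1 Example

Arrange at least two cliques of size $\kappa$ in a row, and join consecutive cliques by perfect matchings. This graph is $\kappa$-connected and has maximum degree at most $\kappa+1$. Each node of the first clique has just one neighbor outside it, and the same holds for the last clique. The graph is therefore not even 2-robust, and no coloring makes it mono-chromatic robust. In the classical model it tolerates fewer than $\kappa/2$ Byzantine nodes.

Here the matchings can serve as tests. If two sets each hit fewer than half of the edges of every matching, their union is not a cut. For $p<p^*$ and $\kappa$ a large multiple of $\log n$, a $p$-random set passes all these tests with high probability, although it contains about $pn$ nodes. Theorem 3.2 supplies such tests for an arbitrary graph.

## 4. Resilient Consensus Protocol with Hidden Colors (RCP-H)

The protocol is specified by a decodable family $\mathcal P$ known to all nodes. It combines path relaying, as in Dolev (1982) and Kumar et al. (2002), with the following classical result.

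> **Interactive consistency** (Pease et al., 1980). In a synchronous complete network with $n\ge3r+1$ nodes, at most $r$ of them Byzantine, there is a deterministic protocol of $r+1$ rounds after which all normal nodes hold the same vector of $n$ values. The entry of each normal node is its own input.

The steps are as follows.

1. Time is divided into phases of $n-1$ rounds. To send a message to $j$ during a phase, node $i$ sends a copy along every simple path from $i$ to $j$. Each node on the path forwards the copy received from its predecessor, tagged with the path. A missing copy is replaced by a default value. All copies that a node sends in one round form a single broadcast.

2. Node $j$ calls a value $y$ *supported* if there is $A\in\mathcal P$, with $i,j\notin A$, such that every path from $i$ to $j$ avoiding $A$ delivered $y$. If exactly one value is supported, $j$ accepts it as the message from $i$. Otherwise it uses the default value.

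3. Treating each phase as one round of a complete network, the nodes run interactive consistency on their initial states, with $r=\lceil n/3\rceil-1$.

4. Each node keeps its initial state until step 3 ends. It then permanently adopts the median of its vector, reading any entry that is not a real number as $0$.

### 4.1 Analysis

**Theorem 4.1.** *For every $p_0\in(0,p^*)$ there is $c>0$ with the following property. Let $G$ be a $\kappa$-connected graph on $n$ nodes, let $p\le p_0$, and let the normal nodes run RCP-H with the family of Theorem 3.1. Against Byzantine adversaries, the failure probability is at most*

1. *$np^{c\kappa}$ in the $p$-random model, and*
2. *$n(f/k)^{c\kappa-2f}$ in the $f$-color model.*

*Both bounds remain valid if the attacker may also corrupt up to $c\kappa$ further nodes of its choice. Outside an event of the stated probability, the normal nodes agree exactly after at most $n^2$ rounds.*

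The proof of Theorem 4.1 is given in Appendix A. In the $f$-color model, the failure probability is at most $1/n$ as soon as
$$\kappa\ \ge\ \frac2c\left(f+\frac{\ln n}{\ln(k/f)}\right).\tag{2}$$
This inequality describes how additional types compensate for missing links. With $f=1$ and $k=4$, connectivity $O(\log n)$ suffices to survive about $n/4$ Byzantine nodes. Tolerating that many arbitrarily placed nodes would require connectivity about $n/2$.

The vulnerabilities of different types need not be disjoint. Suppose the attacker chooses one of $M$ exploits, and each exploit affects the nodes independently, each with probability at most $p$. Since $\mathcal P$ is closed under taking subsets, a union bound gives failure probability at most $Mnp^{c\kappa}$.

## 5. Construction of Networks That Limit Hidden Diversity

This section shows that the threshold, the order of the connectivity, and the knowledge of the topology are all needed. Every lower bound holds against malicious adversaries.

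**Definition 4** (*Bridge graph*). For integers $\ell>m\ge1$, an *$(m,\ell)$-bridge graph* consists of three disjoint cliques $V_0,W,V_1$, of sizes $\ell,2m,\ell$, and two matchings. One matching joins $m$ nodes of $W$ to $m$ nodes of $V_0$. The other joins the remaining $m$ nodes of $W$ to $m$ nodes of $V_1$. The matched nodes of $V_0\cup V_1$ are called *ports*.

Deleting fewer than $m$ nodes leaves an edge of each matching intact, so this graph is $m$-connected.

**Theorem 5.1.** *Let $p\ge p^*$, in either model. On the $(m,m+1)$-bridge graph, which is $m$-connected and has $4m+2$ nodes, every protocol has failure probability at least $1/2$.*

For fixed $f$, the number of hidden colors needed to make the failure probability vanish on all networks of sufficiently large logarithmic connectivity is therefore exactly $\lceil(2+\sqrt2)f\rceil$. For $f=1,2,3,4$, this number is $4,7,11,14$.

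For comparison, $3f+1$ *visible* random colors suffice when $f$ is fixed and $\kappa/\log n\to\infty$. By the sampling theorem quoted in Section 1, with high probability the nodes outside any $2f$ colors induce a connected graph. Also with high probability, every node has neighbors of all colors, and any $f$ colors contain fewer than $n/3$ nodes. The subsets of unions of $f$ color classes then form a decodable family, which can be used in the protocol of Section 4. Hiding the colors thus has a strictly positive cost for every $f\ge3$.

**Theorem 5.2.** *The following hold for every protocol, in either model.*

1. *If $G$ has a cut of size $\kappa$, the failure probability is at least $p^\kappa$. In the $f$-color model it equals $1$ when $\kappa\le f$.*
2. *For all $\kappa\ge1$ and $n\ge2\kappa+2$, there is a $\kappa$-connected graph on $n$ nodes on which the failure probability is at least $1-\exp(-p^\kappa\lfloor n/(\kappa+1)\rfloor)$.*

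By part 1, a non-complete graph admits failure probability at most $1/n$ in the $f$-color model only if its connectivity exceeds $f$ and is at least $\ln n/\ln(k/f)$. Hence (2) is optimal up to a constant factor on every such graph. By part 2, some graphs need the logarithmic term even for a constant probability of success.

Finally, call a protocol *topology-oblivious* if each node is given only its identity, its own color, the identities of its neighbors, the set $V$, and the parameters $\kappa,k,f,p$.

**Theorem 5.3.** *In either model, let $m\ge1$ and $\ell=m+\lceil2m/p\rceil$. Every topology-oblivious protocol has failure probability at least $1/2-e^{-m/4}$ on some $(m,\ell)$-bridge graph.*

For any fixed $p>0$, these graphs have connectivity linear in $n$. The proofs of Theorems 5.1–5.3 are given in Appendix B.

## 6. Conclusions

In a synchronous undirected network of known topology, diversity can replace links even when types are chosen without coordination and never revealed. The critical ratio of available to compromised types is $2+\sqrt2$. At a fixed margin above it, connectivity of order $f+\log n/\log(k/f)$ is sufficient for failure probability $1/n$, and it is necessary on every non-complete graph.

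These results concern feasibility. The constant $c$ given by our proof is very small, and RCP-H needs exponential communication and computation, unlike the one-hop rule of Ghawash and Abbas. It remains open whether a polynomial-time protocol can reach the same threshold.

## Appendix A. Proofs for Sections 3 and 4

We control cuts through a random process that has a reasonable chance of finding a witness for each of them. This strategy goes back to Karger (1999) for edge cuts, and Easo et al. (2024) use it with percolation clusters. Our process samples nodes, takes a component of the sample, and builds a test on the boundary of that component's neighborhood.

### A.1 Two Lemmas

The first lemma builds the test. Its procedure is a randomized form of the fingerprint method of Kleitman and Winston (1982).

**Lemma A.1.** *Let $s\ge4$ be an integer, and let $H$ be a bipartite graph with sides $U,W$ and matching number $\nu(H)$. There is a random test $\mathbf T_H$ such that for every vertex cover $Y$ of $H$, some test $T$ satisfies:*

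- *(a) every member of $T$ intersects $Y$;*
- *(b) $|T|\ge\nu(H)$;*
- *(c) at most $s|T|$ nodes of $U$ have a neighbor in $W\setminus Y$;*
- *(d) $\Pr[\mathbf T_H=T]\ge s^{-|T|/s}$.*

*Proof.* Start with the empty test, and break all ties by a fixed rule. While some $w\in W$ has at least $s$ neighbors in the current graph, toss a coin that shows tails with probability $1/s$.

- On heads, add $\{w\}$ to the test and delete $w$.
- On tails, add $\{u\}$ for each current neighbor $u$ of $w$. Then delete $w$ and these neighbors.

At the end, add the edges of a maximum matching $M$ of the remaining graph. This defines $\mathbf T_H$.

Let $T$ be the result of the run in which the coin for $w$ shows heads exactly when $w\in Y$. If $w\notin Y$, then all neighbors of $w$ lie in $Y$. Also, $Y$ meets every edge of $M$. This gives (a).

Every deleted edge has an endpoint that is a singleton of $T$. So $\nu(H)$ is at most the number of singletons plus $|M|$, which gives (b).

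For (c), suppose $u\in U$ has a neighbor $w\notin Y$ and $\{u\}\notin T$. Then $w$ was never processed, so the edge $uw$ survives. One of its endpoints is matched by $M$. In either case, $u$ is adjacent in the remaining graph to a matched node of $W$. There are at most $(s-1)|M|$ such nodes $u$, and adding the singletons gives (c).

Suppose the run has $i$ heads and $j$ tails. Then $|T|\ge i+sj$. For $s\ge4$ we have $-\ln(1-1/s)\le1/(s-1)\le(\ln s)/s$. The run therefore has probability
$$(1-1/s)^is^{-j}\ \ge\ s^{-(i+sj)/s}\ \ge\ s^{-|T|/s}.\qquad\blacksquare$$

The second lemma finds a component with a small separator. Given a graph $G'$, a node set $R$ and $\lambda>0$, call a component $K$ of $G'[R]$ *$\lambda$-separated* if there is a set $Q\subseteq V(G')\setminus R$ with $|Q|<\lambda$ such that $G'-Q$ has no path from $K$ to $R\setminus K$. Let $I(R)$ be the number of such components, and put
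$$g(\tau)=\exp\Big(\frac\lambda2\int_0^\tau(1-e^{-\xi})\,d\xi\Big).$$
The use of short connecting paths in the proof follows Censor-Hillel et al. (2014).

**Lemma A.2.** *Let $G'$ have between $1$ and $n$ nodes, each of which has a neighbor in a set $D\subseteq V(G')$. Give the nodes outside $D$ independent exponential clocks of rate $1$. Let $R_\tau$ consist of $D$ and the nodes whose clocks ring by time $\tau$. Suppose $g(\theta)\ge2n$, and draw $\tau\in[0,\theta]$ independently with density $g'/(g(\theta)-1)$. Then $\mathbb E\,I(R_\tau)\ge1/2$.*

*Proof.* For $R\supseteq D$, define three counts.

- $\omega(R)$ is the number of components of $G'[R]$.
- $\sigma(R)$ is the number of pairs $(v,K)$ in which $v\notin R$ is adjacent to the component $K$ and to at least one other component.
- $\sigma'(R)$ is the number of nodes $u\notin R$ that are adjacent to exactly one component $K$ and have a neighbor $v\notin R$ that is not adjacent to $K$.

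*Step 1: counting paths.* Suppose $K$ is not $\lambda$-separated. Then $R\setminus K\ne\emptyset$. By Menger's theorem, there are at least $\lambda$ paths from $K$ to $R\setminus K$ whose interiors are nonempty, pairwise disjoint and outside $R$.

On each path, let $u$ be the last interior node adjacent to $K$. If $u$ is adjacent to another component, then $(u,K)$ is counted by $\sigma$. Otherwise, the next node on the path is interior and not adjacent to $K$. In that case $u$ is counted by $\sigma'$, and $u$ determines $K$. Hence
$$\lambda\big(\omega(R)-I(R)\big)\le\sigma(R)+\sigma'(R).\tag{3}$$

*Step 2: switching.* Fix $\tau>0$ and put $q=1-e^{-\tau}$. Let $u$ be counted by $\sigma'(R)$, with $K$ and $v$ as in the definition, and let $R'=R\cup\{u\}$. Then $K\cup\{u\}$ is a component of $G'[R']$, and $u$ is the only neighbor of $v$ in it. The node $v$ also has a neighbor in $D$, which must lie in another component. Thus the pair $(v,K\cup\{u\})$ is counted by $\sigma(R')$, and this pair determines $u$.

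Each set $R'$ therefore arises from at most $\sigma(R')$ pairs $(R,u)$. Since $\Pr[R_\tau=R]=\frac{1-q}{q}\Pr[R_\tau=R']$, we obtain
$$\mathbb E\,\sigma'(R_\tau)\le\frac{1-q}{q}\,\mathbb E\,\sigma(R_\tau).\tag{4}$$

*Step 3: integrating.* For fixed $\tau$, let $h(\tau)=\mathbb E\,\omega(R_\tau)$ and $j(\tau)=\mathbb E\,I(R_\tau)$. By (3) and (4),
$$\mathbb E\,\sigma(R_\tau)\ge\lambda q\,(h-j).$$
Every node outside $R$ is adjacent to some number $d\ge1$ of components, and adding it lowers $\omega$ by $d-1$. Since $d-1\ge d/2$ for $d\ge2$,
$$h'\le-\tfrac12\,\mathbb E\,\sigma(R_\tau)\le-\tfrac{\lambda q}{2}(h-j).$$
As $g'=(\lambda q/2)g$, this says that $(gh)'\le g'j$. Using $g(0)=1$, $h(0)\le n$ and $h(\theta)\ge1$, we get
$$\int_0^\theta g'(\tau)j(\tau)\,d\tau\ \ge\ g(\theta)-n\ \ge\ g(\theta)/2.$$
Dividing by $g(\theta)-1$ proves the lemma. $\blacksquare$

### A.2 Proof of Theorem 3.2

*Parameters.* Choose an integer $s\ge4$ with $(\ln s)/s\le\varepsilon/2$, and put
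$$\gamma=\frac{\varepsilon}{4s},\qquad\theta=\gamma L,\qquad\lambda=\frac{\varepsilon\kappa}4.$$
Since $1-e^{-\xi}$ is concave and $L\ge1$,
$$\ln g(\theta)\ \ge\ \frac{\lambda\theta}4(1-e^{-\theta})\ \ge\ \frac{\varepsilon\gamma(1-e^{-\gamma})}{16}\,\kappa L.$$
As $n\ge2$, we can choose $C=C(\varepsilon)$ so that $\kappa L\ge C\ln n$ implies
$$g(\theta)\ge2n\qquad\text{and}\qquad ne^{-\theta\kappa/3}\le\tfrac12.\tag{5}$$

*The random test.* Give all nodes of $G$ independent exponential clocks of rate $1$. Independently, draw $\tau$ as in Lemma A.2 and a uniformly random node $v_0$. Let $R$ be the set of nodes whose clocks ring by time $\theta+\tau$.

If $v_0\notin R$, output the empty test. Otherwise, let $K^*$ be the component of $v_0$ in $G[R]$. Apply Lemma A.1, with fresh coins, to the bipartite graph of edges between $U=N[K^*]$ and $W=V\setminus U$. Output the resulting test as $\mathbf T$.

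This definition does not refer to any cut. Now fix a light cut $X$, and put $G'=G-X$.

*Step 1: a separated component.* Let $D$ be the set of nodes of $G'$ whose clocks ring by time $\theta$. By lightness and (5), with probability at least $1/2$ every node of $G'$ has a neighbor in $D$. Given such a set $D$, the clocks are memoryless, so Lemma A.2 applies to $R\setminus X$. Hence the following event has probability at least $1/(4n)$:

> Every node of $G'$ has a neighbor in $D$, and $v_0$ lies in a $\lambda$-separated component $K$ of $G'[R\setminus X]$.

This event depends only on $\tau$, $v_0$ and the clocks outside $X$. Condition on values of these variables for which it holds. It suffices to show that the conditional expectation in (1) is at least $1$.

Let $Q$ be a separator for $K$ as in the definition, so that $|Q|<\lambda$ and $Q\cap R=\emptyset$. Put $Y=X\cup Q$, and let $J$ be the component of $G-Y$ containing $K$. By the choice of $Q$, we have $J\cap R=K$. Every node of $J$ has a neighbor in $D$. That neighbor is outside $Y$, so it lies in $J\cap R=K$. Thus $J\subseteq N[K]$.

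*Step 2: restoring the nodes of $X$.* Let $P$ be the set of nodes of $Y$ that have a neighbor outside $J\cup Y$. Condition also on the clocks of $X\setminus P$. This determines $R\setminus P$. Let $K'$ be the component of $v_0$ in $G[R\setminus P]$, and put
$$U'=N[K'],\qquad Z=U'\cap P.$$

We have $K\subseteq K'$. Moreover, all neighbors of a node in $(J\cup Y)\setminus P$ lie in $J\cup Y$. Following paths from $v_0$ gives $K'\subseteq(J\cup Y)\setminus P$, and therefore
$$J\subseteq U'\subseteq J\cup Y.\tag{6}$$

The nodes of $Z\cap Q$ are outside $R$, and the clocks of $Z\cap X$ have not been revealed. Since $\theta+\tau\le2\theta$, the conditional probability that $Z\cap R=\emptyset$ is at least $e^{-2\theta|Z|}$. When this happens, $K^*=K'$ and $U=U'$.

*Step 3: the target test.* Let $H$ be the bipartite graph of edges between $U'$ and $V\setminus U'$. Consider such an edge $uw$ with $u\in U'\setminus Y$. By (6), $u\in J$ and $w\notin J$, so $w\in Y$. Hence $Y$ is a vertex cover of $H$.

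Let $T$ be the test that Lemma A.1 assigns to this cover, and put $m=|T|$. Both are determined by the conditioning. Each node of $Z$ has a neighbor outside $J\cup Y$, and by (6) this neighbor is outside $U'$. Part (c) of the lemma gives
$$|Z|\le sm.\tag{7}$$

Next we bound $m$ from below. Since $U'\supseteq N(v_0)$, we have $|U'|\ge\kappa$. Since $X$ is a cut, $G'$ has a component that does not contain $v_0$. This component is disjoint from $J\cup X$, and by lightness it has more than $\kappa/3$ nodes. By (6),
$$|V\setminus U'|>\kappa/3-\lambda\ge\kappa/4.$$
A vertex cover of $H$ with fewer than $\kappa/4$ nodes would thus leave nodes on both sides, and it would be a cut of $G$. This is impossible. König's theorem and part (b) give $m\ge\nu(H)\ge\kappa/4$.

The members of $T$ are disjoint, and all of them meet $Y=X\cup Q$. So
$$\operatorname{hit}(T,X)\ \ge\ m-|Q|\ \ge\ m-\varepsilon\kappa/4\ \ge\ (1-\varepsilon)m.$$

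*Step 4: its probability.* By Step 2, part (d) and (7), the conditional probability that $\mathbf T=T$ is at least
$$e^{-2\theta sm}\,s^{-m/s}\ \ge\ e^{-\varepsilon Lm/2}\,e^{-\varepsilon m/2}\ \ge\ e^{-\varepsilon Lm}.$$
This single test contributes at least $1$ to the conditional expectation, which proves (1). $\blacksquare$

### A.3 Proof of Theorem 3.1

*Constants.* Put $\beta(p)=2p-p^2$. Since $p_0<p^*<0.3$, we can fix $a$ with $\beta(p_0)<a<1/2$. There is $b>0$ such that for all $p\le p_0$ and $m\ge1$,
$$\Pr[\operatorname{Bin}(m,\beta(p))\ge am]\le p^{bm},\qquad\Pr[\operatorname{Bin}(m,p)\ge0.3m]\le p^{bm}.\tag{8}$$
Indeed, the Chernoff bounds for these tails are $e^{-m\,\mathrm{KL}(a\|\beta(p))}$ and $e^{-m\,\mathrm{KL}(0.3\|p)}$, where $\mathrm{KL}$ is binary relative entropy. After division by $\ln(1/p)$, both relative entropies are continuous and positive on $(0,p_0]$. They tend to $a$ and $0.3$ as $p\to0$, so they are bounded away from zero.

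Let $\varepsilon=\min\{b/2,\ (1-2a)/2,\ 1/4\}$. Take $C$ from Theorem 3.2, enlarged so that $2^{\varepsilon C/8}\ge10$. Put
$$c=\min\{\varepsilon/8,\ 1/C\}\le1/32,\qquad L=\ln(1/p)>1.$$

If $\kappa L<C\ln n$, then $np^{c\kappa}>1$, and $\mathcal P=\{\emptyset\}$ satisfies the theorem. Assume from now on that $\kappa L\ge C\ln n$, and let $\mathbf T$ be the random test of Theorem 3.2.

*The family.* For $F\subseteq V$, define
$$\Psi(F)=\mathbb E_{\mathbf T}\Big[p^{-\varepsilon|\mathbf T|}\,\mathbf 1\big\{|\mathbf T|\ge\kappa/4,\ \operatorname{hit}(\mathbf T,F)\ge a|\mathbf T|\big\}\Big].$$
Call $F$ *typical* if
$$|F|<0.3n,\qquad|F\cap N(v)|<0.3|N(v)|\ \text{ for all }v,\qquad\Psi(F)<\frac1{8n}.$$
Let $\mathcal P$ consist of the sets $F\cup B$ with $F$ typical and $|B|\le c\kappa$. Subsets of typical sets are typical, so $\mathcal P$ is closed under taking subsets.

*Decodability.* Every member has fewer than $0.3n+\kappa/32<n/3$ nodes, which is (i).

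For (ii), suppose that $X=F_1\cup B_1\cup F_2\cup B_2$ is a cut, where each $F_i$ is typical and each $|B_i|\le c\kappa$. Every node has at least $0.4\kappa-\kappa/16\ge\kappa/3$ neighbors outside $X$, so $X$ is light.

Consider a test $T$ with $|T|\ge\kappa/4$ and $\operatorname{hit}(T,X)\ge(1-\varepsilon)|T|$. Since $|B_1\cup B_2|\le\varepsilon\kappa/4\le\varepsilon|T|$,
$$\operatorname{hit}(T,F_1)+\operatorname{hit}(T,F_2)\ \ge\ (1-2\varepsilon)|T|\ \ge\ 2a|T|.$$
So $T$ is counted in $\Psi(F_1)$ or in $\Psi(F_2)$. By (1), $\Psi(F_1)+\Psi(F_2)\ge1/(4n)$, which contradicts typicality.

*Probability.* Let $F$ be $p$-random. It hits the members of a fixed test independently, each with probability at most $\beta(p)$. By (8),
$$\mathbb E\,\Psi(F)\ \le\ \max_{m\ge\kappa/4}p^{(b-\varepsilon)m}\ \le\ p^{\varepsilon\kappa/4}.$$
By Markov's inequality and the second bound in (8), the probability that $F$ is not typical is at most
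$$8np^{\varepsilon\kappa/4}+(n+1)p^{b\kappa}\ \le\ 10np^{\varepsilon\kappa/4}.$$
Finally, $p^{\varepsilon\kappa/8}\le n^{-\varepsilon C/8}\le1/10$. The last bound is therefore at most $np^{\varepsilon\kappa/8}\le np^{c\kappa}$. $\blacksquare$

### A.4 Proof of Theorem 4.1

We first show that RCP-H succeeds whenever the set $A^*$ of adversarial nodes belongs to $\mathcal P$.

Let a normal node $i$ send $y$ to a normal node $j$. Every path avoiding $A^*$ delivers $y$, so $y$ is supported. Suppose $y'$ is supported through a set $A\in\mathcal P$. By condition (ii), some path from $i$ to $j$ avoids $A\cup A^*$. The value it delivered equals both $y$ and $y'$. So $j$ accepts $y$.

The phases thus simulate a complete network in which only the nodes of $A^*$ misbehave. By condition (i), $|A^*|\le r$, and we have $n\ge3r+1$. Interactive consistency gives all normal nodes the same vector. More than half of its entries are initial states of normal nodes, so its median lies in their range. Agreement and safety both hold, and the protocol ends after $(n-1)(r+1)\le n^2$ rounds.

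In the $p$-random model, $A^*\subseteq F\cup B$, where $F$ is $p$-random and $|B|\le c\kappa$. Theorem 3.1 gives part 1.

In the $f$-color model, the nodes having any $f$ fixed colors form a $p$-random set. Since $p<1/e$, the number of choices of colors is
$$\binom kf\le(e/p)^f\le p^{-2f}.$$
A union bound gives part 2. $\blacksquare$

## Appendix B. Proofs for Section 5

In the $f$-color model, fix a set $\Gamma_0$ of $f$ colors and call the nodes having these colors vulnerable. In both models, the vulnerable set is then $p$-random. An *instance* consists of a graph, the colors if there are any, and the vulnerable set.

The following lemma is an indistinguishability argument in the style of Fischer et al. (1986) and Khan et al. (2019).

**Lemma B.1.** *Consider two instances on the same nodes, with vulnerable sets $F$ and $F'$. Let $S_0,S_1$ be disjoint nonempty sets, and let*
$$X_0,X_1\subseteq(F\cup F')\setminus(S_0\cup S_1),\qquad X_0\cap X_1\subseteq F\cap F'.$$
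*Suppose that, for $i=0,1$, every node of $S_i$ has the same neighbors and the same prior information in both instances, and all its neighbors lie in $S_i\cup X_i$. Then the protocol fails on at least one of the two instances against malicious adversaries.*

*Proof.* We define three executions together.

- Execution $\mathcal E$ uses the first instance. The initial states are $0$ on $S_0$ and $1$ elsewhere, and the adversarial set is $F\cap(X_0\cup X_1)$.
- For $i=0,1$, execution $\mathcal E_i$ uses the second instance. All initial states equal $i$, and the adversarial set is $F'\cap X_i$.

A node $v\in X_i$ behaves as follows.

- If $v\in F\cap F'$, it is silent in both $\mathcal E$ and $\mathcal E_i$.
- If $v\in F\setminus F'$, it is normal in $\mathcal E_i$, and in $\mathcal E$ it repeats its broadcasts from $\mathcal E_i$.
- If $v\in F'\setminus F$, it is normal in $\mathcal E$, and in $\mathcal E_i$ it repeats its broadcasts from $\mathcal E$.

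These rules are consistent because $X_0\cap X_1\subseteq F\cap F'$. They define the executions round by round, since the broadcast of a normal node depends only on earlier rounds.

Every node of $X_i$ sends the same messages in $\mathcal E$ and $\mathcal E_i$. By induction on the round, every node of $S_i$ has the same history in both. If safety holds in $\mathcal E_0$ and $\mathcal E_1$, the nodes of $S_i$ keep state $i$ forever in $\mathcal E_i$, and hence also in $\mathcal E$. Agreement then fails in $\mathcal E$. $\blacksquare$

### B.1 Proof of Theorem 5.1

Here $\beta=2p-p^2\ge1/2$. We couple two $p$-random sets $F$ and $F'$.

For each matching edge $e$, draw an independent uniform number $\xi_e\in[0,1]$. Let $F$ meet $e$ exactly when $\xi_e\le\beta$, and let $F'$ meet $e$ exactly when $\xi_e\ge1-\beta$. When a set meets $e$, choose the intersection as a $p$-random subset of $e$ conditioned to be nonempty. Put each unmatched node in both sets with probability $p$, and in neither otherwise. Both sets are $p$-random, and their union meets every matching edge.

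In the $f$-color model, also draw for each node one uniform color in $\Gamma_0$ and one uniform color outside $\Gamma_0$. In each instance, the node takes the first color if it is vulnerable and the second otherwise. Both colorings are then uniform, and a node with the same status in both instances has the same color in both.

Let $X_i$ be the set of nodes of $F\cup F'$ that are endpoints of the matching between $V_i$ and $W$. Put $S_i=V_i\setminus X_i$. The sets $X_0,X_1$ are disjoint, and $S_i$ contains the unmatched node of $V_i$. A port in $S_i$ lies outside $F\cup F'$, so its partner lies in $X_i$. Every node of $S_i$ has the same status in both instances.

Lemma B.1 therefore applies to every outcome of the coupling. The two instances have the same distribution, so the failure probability is at least $1/2$. $\blacksquare$

### B.2 Proof of Theorem 5.2

Suppose the vulnerable set contains a cut $X$. Apply Lemma B.1 to two copies of the same instance, with $X_0=X_1=X$ and with two components of $G-X$ as $S_0,S_1$. It shows that the protocol fails.

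A given cut of size $\kappa$ is entirely vulnerable with probability $p^\kappa$. If $\kappa\le f$, the attacker can always choose $\Gamma_0$ to contain all the colors on the cut. This proves part 1.

For part 2, let $d=\lfloor n/(\kappa+1)\rfloor\ge2$. Take a clique on $n-d\ge d\kappa$ nodes, and attach $d$ further nodes to pairwise disjoint sets of $\kappa$ clique nodes. This graph is $\kappa$-connected and has $d$ disjoint cuts of size $\kappa$. At least one of them is entirely vulnerable with probability $1-(1-p^\kappa)^d\ge1-e^{-dp^\kappa}$. $\blacksquare$

### B.3 Proof of Theorem 5.3

Fix the three cliques. In each of $V_0,V_1$, choose the ordered list of $m$ ports uniformly at random, independently of the colors and the vulnerable set. Call the resulting instance *rich* if each $V_i$ has at least $m$ vulnerable nodes that are not ports. Each of these two counts is binomial with mean at least $2m$. By the Chernoff bound, the instance is rich with probability at least $1-2e^{-m/4}$.

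From a rich instance we form a second one. In each $V_i$, choose a uniformly random ordered list of $m$ distinct vulnerable non-ports. Exchange the $j$-th chosen node with the $j$-th port: the chosen node takes over the matching edge, and the two nodes swap their colors and their vulnerability. An instance that is not rich is left unchanged.

This operation preserves the probability of the instance and the number of vulnerable non-ports in each clique. Each move therefore has the same probability as its reverse, and the second instance has the same distribution as the first.

For a rich instance, let $X_i$ consist of the old and new ports in $V_i$, and put $S_i=V_i\setminus X_i$. The set $S_i$ is nonempty because $\ell>2m$. The new ports are vulnerable in the first instance, and the old ports are vulnerable in the second. A node $v\in S_i$ has the same color and the same neighborhood $V_i\setminus\{v\}$ in both. So a topology-oblivious protocol gives it the same prior information.

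By Lemma B.1, the protocol fails on one of the two instances. Its failure probability, averaged over the choice of ports, is thus at least $\frac12(1-2e^{-m/4})$. For some choice of ports it is at least this average. $\blacksquare$
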